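# Sharp Hölder exponents for the minimal time of Linear Complementarity Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how fast the minimal time of a Linear Complementarity System (LCS) tends to zero at the origin. The complementarity problem is given by a **P**-matrix, and the input set is, for instance, a bounded neighbourhood of zero or a polytope containing zero. With $n$ states, the minimal time to the origin is locally Hölder with exponent $2^{1-n}$ as soon as it is continuous at the origin, and this exponent is optimal. If the state enters the complementarity condition through a matrix of rank at most $q$, and $n\ge2$, the worst exponent $1/N$ satisfies $(n/p)^p\le N\le(4n/p)^p$, where $p=\lfloor q/2\rfloor+1$. For $q=1$, one has exactly $N=2n-2$.

**Keywords:** Minimum-time control, Complementarity systems, Small-time controllability, Hölder continuity.

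## 1. INTRODUCTION

The object of this paper is the value of the problem

$$T^*(x_0,x_f)=\inf\ T \tag{1}$$

$$\text{s.t.}\begin{cases}\dot x(t)=Ax(t)+Bv(t)+Fu(t),\\ 0\le v(t)\perp Cx(t)+Dv(t)+Eu(t)\ge0,\\ u(t)\in\mathcal U,\qquad\text{a.e. on }[0,T],\\ (x(0),x(T))=(x_0,x_f),\end{cases} \tag{2}$$

where $x\in\mathbb R^n$, $v\in\mathbb R^m$, $u\in\mathbb R^{m_u}$, and $D$ is a **P**-matrix. The set $\mathcal U$ may be a bounded neighbourhood of $0$ or a polytope containing $0$ (see Assumption 1).

Vieira et al. (2019) gave optimality conditions for (1)(2). For $C=0$, they also studied a bang-bang property and a Hamilton-Jacobi-Bellman equation. They bound the input because, without a bound, they expect $T^*=0$. A quantitative question lies behind this remark: *when the minimal time does tend to zero as the bound is lifted, how slowly can it do so, and how does this depend on $C$?* Since (2) is positively homogeneous, multiplying $\mathcal U$ by $R$ amounts to dividing the endpoints by $R$. We are therefore asking for the modulus of continuity of $T^*$ at the origin.

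For a controllable linear system with $0$ in the interior of $\mathcal U$, the minimal time is Hölder with exponent $1/n$ (Gyurkovics (1984); see Seidman (1988) for the cost of fast controls). Its continuity under general input constraints was characterized by Sussmann (1987); see also Bianchini (1983). Veliov and Krastanov (1986) studied the local controllability of systems with two linear pieces. The tests of Çamlibel (2007) and Çamlibel et al. (2008), for LCS and conewise linear systems, assume an invertible or right-invertible transfer matrix and concern controllability in free time. For analytic systems, Agrachev (1999) asked whether small-time controllability forces a Hölder estimate (see Jafarpour (2020)). We know of no such estimate for general LCS with $C\ne0$.

We prove that continuity of $T^*(\cdot,0)$ at the origin implies $T^*(x,0)=O(|x|^{1/N})$ with $N=2^{n-1}$. This value is attained with one input and $D=I$. With ten states, the minimal time can thus decay like $R^{-1/512}$, whereas the linear rate is at worst $R^{-1/10}$. We also describe the transition between these two regimes: for a fixed bound $q$ on the rank of $C$, the worst $N$ has exact order $n^{\lfloor q/2\rfloor+1}$.

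Section 2 introduces a sequence of subspaces, modelled on the linear theory, and derives a necessary condition for continuity. Section 3 shows that this condition yields the Hölder estimate. Section 4 treats the rank of $C$ and gives the examples that prove sharpness.

## 2. A NECESSARY CONDITION

The following assumption is in force throughout.

**Assumption 1.** $D$ is a **P**-matrix and $\mathcal U$ is bounded. There exist a nonempty finite union $W$ of polyhedral convex cones and $\rho>0$ such that $\{u\in W:|u|\le\rho\}\subseteq\mathcal U\subseteq W$.

The problem $0\le v\perp Dv+w\ge0$ has a unique solution $\mathrm{SOL}(D,w)$. This solution is Lipschitz in $w$, and linear on each of finitely many polyhedral cones covering $\mathbb R^m$ (Cottle et al. (2009)). Hence the dynamics read

$$\dot x=f(x,u):=Ax+B\,\mathrm{SOL}(D,Cx+Eu)+Fu,$$

where $f$ is conewise linear, positively homogeneous, and Lipschitz with some constant $\Lambda\ge1$. Moreover,

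$$f(x+z,u)=f(x,u)+Az\qquad\forall z\in\ker C. \tag{3}$$

We write $\operatorname{cone}S$ for the convex cone generated by $S$.

**Definition 2.** Set $L_0=\{0\}$ and

$$K_j=L_j+\operatorname{cone}f(L_j\times W),\qquad L_{j+1}=K_j\cap(-K_j).$$

The subspaces $L_j$ increase, and $r\le n$ denotes the least index with $L_{r+1}=L_r$.

The LCS is *small-time controllable* (STC) if $T^*(x,0)\to0$ as $x\to0$. Its *index* is the infimum of the numbers $N\ge1$ such that $T^*(x,0)=O(|x|^{1/N})$ as $x\to0$.

The set $L_j\times W$ is a finite union of polyhedral cones on which $f$ is linear. Therefore $K_j$ is polyhedral. It is generated by a basis of $L_j$, the opposite basis, and finitely many values of $f$ on $L_j\times W$. The facts on cones that we use are gathered in Lemma 15 (Appendix A).

**Proposition 3.** Suppose that $L_r\ne\mathbb R^n$. There exist $\nu\ne0$ and $T_0>0$ such that no integrable input with values in $W$ steers a point $x_0$ with $\langle\nu,x_0\rangle>0$ to $0$ in a time $T\le T_0$. In particular, the LCS is not STC.

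**Proof.** Let $\pi$ be the orthogonal projection onto $L_r^\perp$. The cone $\pi K_r=K_r\cap L_r^\perp$ contains no line. So there is $\nu\in L_r^\perp\setminus\{0\}$ with $\langle\nu,g\rangle\ge|\pi g|$ for all $g\in K_r$.

Along a trajectory, put $y=\pi x$ and $g=f(x-y,u)\in K_r$. Then $|\dot y-\pi g|\le\Lambda|y|$, whence

$$\langle\nu,\dot y\rangle\ge|\dot y|-\Lambda(1+|\nu|)|y|.$$

If $x(T)=0$, then $\int_0^T|y|\le T\int_0^T|\dot y|$. For $T\le T_0:=1/(\Lambda(1+|\nu|))$, integration gives $-\langle\nu,x_0\rangle\ge0$. ∎

**Remark 4.** This waiting time is not exceptional. One has $K_0\subseteq\{Fu+Bv: v\ge0,\ Dv+Eu\ge0\}$, and this cone contains no line if $E$ and $[F\ B]$ are injective. Thus $L_1=\{0\}$ for generic data as soon as $m\ge m_u$ and $n\ge m+m_u$.

## 3. HÖLDER CONTINUITY

From now on, a *control* is a bounded measurable map $[0,t]\to W$. Its *duration* is $t$, and its *amplitude* is its $L^\infty$ norm. The constraint $\mathcal U$ will be restored by scaling. For a given control, $\Phi(x)$ denotes the final state of the trajectory starting at $x$. Whatever the amplitude, Gronwall's lemma gives

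$$|\Phi(x)-\Phi(x')|\le e^{\Lambda t}|x-x'|,\qquad|\Phi(x)-\Phi(0)-x|\le(e^{\Lambda t}-1)|x|. \tag{4}$$

Constants in $O(\cdot)$ may depend on the system, but not on the points or on the parameters $\tau,\eta$.

### 3.1 Approximate jumps

**Definition 5.** A cone $K$ has *cost* $\gamma\ge0$ if, for all $g\in K$ and $\eta\in(0,1]$, some control of duration $O(\eta)$ and amplitude $O(|g|\eta^{-\gamma})$ satisfies $\Phi(0)=g+O(\eta|g|)$. Such a control is called an *$\eta$-jump by $g$*.

By homogeneity, it suffices to treat $|g|=1$. It also suffices to treat small $\eta$. By (4), an $\eta$-jump satisfies

$$\Phi(x)=x+g+O\big(\eta(|x|+|g|)\big)\qquad\forall x\in\mathbb R^n. \tag{5}$$

The next lemma quantifies the saturation step of Jurdjevic and Kupka (1985) and Agrachev and Sarychev (2005).

**Lemma 6.** Suppose that $L_j$ has cost $\gamma$. Let $g\in K_j$, $|g|=1$, and $0<\eta\le\tau\le1$. Some control of duration $O(\tau)$ and amplitude $O(\tau^{-1}\eta^{-\gamma})$ satisfies

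$$\Phi(0)=g+O(\tau+\eta/\tau).$$

In particular, $K_j$ has cost $2\gamma+1$.

**Proof.** By Lemma 15(1), $g=\xi_0+\sum_{i=1}^nf(\xi_i,u_i)$, with $\xi_i\in L_j$ and $u_i\in W$ of size $O(1)$. For $i=1,\dots,n$ in turn, make an $\eta$-jump by $\xi_i/\tau$, hold the input $u_i/\tau$ for a time $\tau$, and make an $\eta$-jump by $-\xi_i/\tau$.

Suppose that such a cycle starts at $x=O(1)$. By (5), the first jump ends at $x+\xi_i/\tau+O(\eta/\tau)$. While the input is held, the speed is $O(1/\tau)$, so the state stays within $O(1)$ of $\xi_i/\tau$. The velocity is therefore $f(\xi_i,u_i)/\tau+O(1)$. After the second jump, the state is

$$x+f(\xi_i,u_i)+O(\tau+\eta/\tau),$$

which is again $O(1)$. A final $\eta$-jump by $\xi_0$ proves the first assertion. For the second, take $\eta=\tau^2$. ∎

### 3.2 The estimate

Approximate steering is made exact by a classical iteration; see for instance Marbach (2026).

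**Lemma 7.** Let $N\ge1$. Suppose that, for every unit vector $\zeta$ and every small $\tau$, some control of duration $O(\tau)$ and amplitude $O(\tau^{-N})$ satisfies $|\Phi(0)-\zeta|\le1/4$. Then, for small $\tau$, every $x$ is steered exactly to $0$ with duration $O(\tau)$ and amplitude $O(|x|\tau^{-N})$. Consequently, $T^*(x,0)=O(|x|^{1/N})$ near $0$.

**Proof.** Let $x\neq0$. Take $\zeta=-x/|x|$ and multiply the control by $|x|$. By (4), it steers $x$ to a point of norm at most $|x|/2$, if $\tau$ is small.

Repeat this with the parameters $\tau_k=2^{-k/N}\tau$, $k\ge0$. The durations sum to $O(\tau)$, and all amplitudes are at most $c|x|\tau^{-N}$ for a fixed $c$. The concatenated control is bounded, and its trajectory ends at $0$. For $\tau=(c|x|/\rho)^{1/N}$, it takes its values in $\mathcal U$. ∎

**Theorem 8.** Under Assumption 1, the LCS is STC if and only if $L_r=\mathbb R^n$. In this case, with $N=2^{r-1}\le2^{n-1}$:

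1. $T^*(x_0,x_f)=O\big((|x_0|+|x_f|)^{1/N}\big)$ near $(0,0)$.
2. The set where $T^*(\cdot,0)$ is finite is open, and $T^*(\cdot,0)$ is locally Hölder on it with exponent $1/N$.
3. If $\mathcal U$ is replaced by $W$, then $T^*\equiv0$.

**Proof.** Necessity is Proposition 3. Suppose that $L_r=\mathbb R^n$. The space $L_0$ has cost $0$, and $L_{j+1}\subseteq K_j$. By Lemma 6, $L_j$ has cost $2^j-1$.

Apply Lemma 6 to $K_{r-1}=\mathbb R^n$ with $\eta=\theta\tau$. The error is $O(\tau+\theta)$, so we can fix $\theta$ such that it is at most $1/4$ for small $\tau$. The amplitude is then $O(\tau^{-N})$, and Lemma 7 applies.

The time-reversed system is the LCS obtained by changing the signs of $A,B,F$. Its cones are $-K_j$, so it has the same subspaces $L_j$. We can thus go from $x_0$ to $0$ and then from $0$ to $x_f$, with duration $O(\tau)$ and amplitude $O((|x_0|+|x_f|)\tau^{-N})$. This proves items 1 and 3, and the STC property.

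For item 2, let $T^*(x,0)<T_1$, and apply nearly optimal controls for $x$ to a point $x'$. By (4) and item 1,

$$T^*(x',0)\le T^*(x,0)+c\,(e^{\Lambda T_1}|x-x'|)^{1/N}$$

whenever $e^{\Lambda T_1}|x-x'|$ is small. This gives openness and local boundedness. Exchanging $x$ and $x'$ concludes the proof. ∎

## 4. THE ROLE OF THE MATRIX C

Denote by $N(n,q)$ the supremum of the indices of the STC systems that satisfy Assumption 1, have $n$ states, and have $\operatorname{rank}C\le q$. The dimensions $m$ and $m_u$ are free.

**Theorem 9.** Let $n\ge2$, $0\le q\le n$, and $p=\lfloor q/2\rfloor+1$. Then:

1. $N(n,q)\le2^{n-1}$, with equality for $q\ge n-2$.
2. $N(n,0)=n$ and $N(n,1)=2n-2$.
3. $(n/p)^p\le N(n,q)\le(4n/p)^p$.

All the lower bounds already hold for systems with $D=I$ and $\mathcal U=[-1,1]$.

The case $q=0$ belongs to the linear theory and is included for comparison. The proof is given in Section 4.3.

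### 4.1 Crossing two plateaus

For $a<b\le r$, call $[a,b)$ a *plateau* if $CL_a=CL_{b-1}$. Along a plateau the new directions can be chosen in $\ker C$, where the dynamics are linear by (3). We show that two consecutive plateaus can be crossed while multiplying the cost by a single factor, proportional to their total length. This accounts for $\lfloor q/2\rfloor$ in Theorem 9.

A *signal of weight $\kappa$* is a function $t\mapsto\tau^{-\kappa}S(t/\tau)$ on $[0,\tau]$, where $\tau\le1$ and $S$ is smooth. The profile $S$ may depend on $\tau$ and on the target. However, its support lies in a fixed compact subset of $(0,1)$, and $S$ and each of its derivatives are uniformly bounded.

Such a signal also has every larger weight, and its derivative has weight $\kappa+1$. Adding and subtracting a large bump function writes any scalar signal as a difference of two nonnegative signals of the same weight.

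**Lemma 10.** Let $[a,b)$ be a plateau, and let $\sigma$ be an $L_b$-valued signal of weight $\kappa$. There exist signals $z$ and $g$ of weight $\kappa+b-a-1$, with values in $\ker C$ and $K_a$ respectively, such that

$$\dot z=Az+g-\sigma.$$

**Proof.** We use induction on $b$. If $b=a+1$, take $z=0$ and $g=\sigma$.

Let $b>a+1$. The conclusion is stable under sums, so we may assume that $\sigma=\varphi e$, where $\varphi\ge0$ is a scalar signal and $e\in L_b$ is fixed. We have $L_{b-1}=L_a+(L_{b-1}\cap\ker C)$. Since $e\in K_{b-1}$, identity (3) gives

$$e=e'+k+Az_0,\qquad e'\in L_{b-1},\quad k\in K_a,\quad z_0\in L_{b-1}\cap\ker C.$$

The signal $z_1=\varphi z_0$ satisfies

$$\dot z_1=Az_1+\varphi k-\sigma+\sigma_1,\qquad\sigma_1=\dot\varphi z_0+\varphi e'.$$

Here $\sigma_1$ is $L_{b-1}$-valued and has weight $\kappa+1$. Let $(z_2,g_2)$ be given by the induction hypothesis for $\sigma_1$. Then $z=z_1+z_2$ and $g=\varphi k+g_2$ have the required properties. ∎

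The next lemma treats the second plateau. Its time scaling is the one used for linear systems by Seidman (1988).

**Lemma 11.** Suppose that $d=b$ or that $[b,d)$ is a plateau, and put $l=d-b$. Let $\zeta\in L_d$, $|\zeta|=1$, and let $\tau$ be small. On $[0,\tau]$ there exist a smooth arc $y$ from $0$ to $\zeta$, a control $u$, and an $L_b$-valued signal $\sigma$ of weight $l+1$, such that

$$\dot y=f(y,u)+\sigma+O(1),\qquad|y|+|u|=O(\tau^{-l}).$$

**Proof.** Fix a smooth function $\chi$ on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. If $l=0$, take $y=\chi(t/\tau)\zeta$, $u=0$ and $\sigma=\dot y$. Assume now that $l\ge1$.

*Step 1: a graded linear system.* Choose subspaces $V_i$ with $L_{b+i}=L_{b+i-1}\oplus V_i$ for $1\le i\le l$. Since $[b,d)$ is a plateau, we can take $V_i\subseteq\ker C$ for $i<l$. Put $V=V_1\oplus\dots\oplus V_l$, and let $P_0,P_1,\dots,P_l$ be the projections of $L_d$ onto $L_b,V_1,\dots,V_l$.

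If $w\in V_i$ and $i<l$, then $\pm Aw=f(\pm w,0)\in K_{b+i}$. Hence

$$AV_i\subseteq L_{b+i+1}\qquad(1\le i<l). \tag{6}$$

Define $H:V\to V$ by $H=P_{i+1}A$ on $V_i$ for $i<l$, and $H=0$ on $V_l$. Let $\Gamma_i=f(L_b\times W)\cap L_{b+i}$. We claim that

$$V_i\subseteq HV_{i-1}+\operatorname{cone}P_i\Gamma_i, \tag{7}$$

where the first term is absent for $i=1$.

Indeed, any $w\in V_i$ lies in $K_{b+i-1}$. It is thus the sum of an element of $L_{b+i-1}$ and of terms $f(\xi+z,u)=f(\xi,u)+Az$, with $\xi\in L_b$ and $z\in V_1\oplus\dots\oplus V_{i-1}$. Each of these terms lies in $L_{b+i}$ by Lemma 15(3), and so does $Az$ by (6). Hence $f(\xi,u)\in\Gamma_i$. Applying $P_i$ and using (6) gives (7).

*Step 2: inputs with disjoint supports.* The vectors

$$e^{(1-s)H}P_ik,\qquad0<s<1,\quad1\le i\le l,\quad k\in\Gamma_i,$$

generate $V$ as a convex cone. Otherwise, some nonzero linear form $\nu$ on $V$ is nonnegative on all of them. Put $\varphi_w(s)=\nu(e^{(1-s)H}w)$, so that $\varphi_{Hw}=-\varphi_w'$. Suppose that $i=1$, or that $\varphi_w\equiv0$ for all $w\in V_{i-1}$. Then (7) gives $\varphi_w\ge0$ for all $w\in V_i$, and therefore $\varphi_w\equiv0$, because $V_i$ is a subspace. By induction $\nu=0$, a contradiction.

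Select finitely many triples $(s_\mu,i_\mu,k_\mu)$ whose vectors still generate $V$. By Lemma 15(4), we may take the $s_\mu$ distinct. By the same lemma, there are smooth functions $\beta_\mu\ge0$, with disjoint compact supports in $(0,1)$, such that the vectors

$$\omega_\mu=\int_0^1\beta_\mu(s)\,e^{(1-s)H}P_{i_\mu}k_\mu\,ds$$

generate $V$ as a convex cone. Write $k_\mu=f(\xi_\mu,u_\mu)$ with $(\xi_\mu,u_\mu)\in L_b\times W$. For coefficients $\alpha_\mu\ge0$ to be chosen, set

$$(\xi,u)(t)=\sum_\mu\alpha_\mu\tau^{i_\mu-l-1}\beta_\mu(t/\tau)\,(\xi_\mu,u_\mu).$$

As the supports are disjoint, $u(t)\in W$, and $f(\xi,u)$ is the same combination of the $k_\mu$.

*Step 3: scaling.* Let $z=z_1+\dots+z_l$, with $z_i\in V_i$, solve $z(0)=0$ and

$$\dot z_i=P_iQ,\qquad Q=A(z-z_l)+f(\xi,u)-\tau^{-1}\chi'(t/\tau)\zeta\in L_d.$$

With $z_i(t)=\tau^{i-l}Z_i(t/\tau)$, this becomes

$$Z_i'=\sum_{j=1}^{l-1}\tau^{j+1-i}P_iAZ_j+\sum_\mu\alpha_\mu\tau^{i_\mu-i}\beta_\mu P_ik_\mu-\tau^{l-i}\chi'P_i\zeta. \tag{8}$$

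No negative power of $\tau$ occurs, since $P_iAZ_j=0$ for $i>j+1$ and $P_ik_\mu=0$ for $i>i_\mu$. At $\tau=0$, the first two sums reduce to the $i$-th component of $HZ+\sum_\mu\alpha_\mu\beta_\mu P_{i_\mu}k_\mu$.

It follows that $Z(1)$ is the sum of $\sum_\mu\alpha_\mu\omega_\mu(\tau)$ and of a bounded term independent of $\alpha$, where $\omega_\mu(\tau)\to\omega_\mu$ as $\tau\to0$. For small $\tau$, Lemma 15(4) provides bounded $\alpha_\mu\ge0$ with $Z(1)=0$.

The forcing in (8) is supported in a fixed compact subinterval of $(0,1)$. So is $Z$, because it vanishes at both ends. By (8), $Z$ and each of its derivatives are uniformly bounded. Thus $z_i$ is a signal of weight $l-i$, and $\xi,u,Q$ are signals of weight $l$.

Put $y=\xi+z+\chi(t/\tau)\zeta$ and $\sigma=\dot\xi-P_0Q$. By (3),

$$\dot y-\sigma=A(z-z_l)+f(\xi,u)=f(\xi+z-z_l,u)=f(y,u)+O(1),$$

since $z_l$ and $\chi\zeta$ are bounded. ∎

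We now combine the two lemmas, and follow the resulting arc by a Lie-Trotter splitting.

**Proposition 12.** Let $[a,b)$ be a plateau. Suppose that $d=b$ or that $[b,d)$ is a plateau, and put $\lambda=d-a$. Assume that $K_a$ has cost $\gamma\ge1$. For $\zeta\in L_d$ with $|\zeta|=1$, small $\tau$, and $0<\eta\le\tau^\lambda$, some control of duration $O(\tau)$ and amplitude $O(\eta^{-\gamma})$ satisfies

$$\Phi(0)=\zeta+O(\tau+\eta\tau^{2-2\lambda}). \tag{9}$$

In particular, $K_d$ has cost $4\lambda\gamma$.

**Proof.** Take $y,u,\sigma$ from Lemma 11, and apply Lemma 10 to $\sigma$. The resulting signals $z,g$ have weight $\lambda$. By (3), the arc $Y=y+z$, which goes from $0$ to $\zeta$, satisfies

$$\dot Y=f(Y,u)+g+O(1),\qquad g(t)\in K_a. \tag{10}$$

The functions $Y,u,g$ are $O(\tau^{-\lambda})$. So is $\dot Y$, and integration improves the bound on $Y$ to $O(\tau^{1-\lambda})$.

Divide $[0,\tau]$ into $M=\lceil\tau^{1-\lambda}\rceil$ intervals $[t_k,t_{k+1}]$ of equal length $h$, so that $\tau^\lambda/2\le h\le\tau^\lambda$. Step $k$ of the control applies $u$ restricted to $[t_k,t_{k+1}]$, and then an $\eta$-jump by

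$$g_k=\int_{t_k}^{t_{k+1}}g(t)\,dt\in K_a,\qquad|g_k|=O(1).$$

Each step lasts $O(h)$. Its amplitude is $O(\tau^{-\lambda}+\eta^{-\gamma})=O(\eta^{-\gamma})$.

Suppose that step $k$ starts from $Y(t_k)$. By (10) and Gronwall's lemma, the trajectory stays within $O(1)$ of $Y$ while $u$ is applied. It therefore reaches $Y(t_{k+1})-g_k+O(h)$. By (5), the jump ends at

$$Y(t_{k+1})+O(h+\eta\tau^{1-\lambda}).$$

The total duration is $O(\tau)$. So, by (4), the later steps amplify each local error by a bounded factor. Summing the $M$ errors gives (9).

With $\eta=\tau^{2\lambda-1}$, we see that $L_d$ has cost $(2\lambda-1)\gamma$. By Lemma 6, $K_d$ has cost $2(2\lambda-1)\gamma+1\le4\lambda\gamma$. ∎

### 4.2 Slow systems

**Example 13.** Write $w^-=\max(0,-w)$ and

$$\psi(a,b)=a^-+b^--(a+b)^-=\begin{cases}\min(|a|,|b|)&\text{if }ab<0,\\0&\text{otherwise.}\end{cases}$$

Let $J=\{j_1<\dots<j_s\}\subseteq\{1,\dots,n-2\}$, possibly empty, and put $j_0=0$. Denote the state by $(y_1,\dots,y_n)$ and the input by $y_0=u\in[-1,1]$. Consider

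$$\begin{cases}\dot y_i=y_{i-1},\qquad1\le i\le n-1,\\ \dot y_n=y_{n-1}+\sum_{j\in J}\psi(y_{j-1},y_j).\end{cases} \tag{11}$$

The relation $v=w^-$ is equivalent to $0\le v\perp v+w\ge0$. So (11) is an LCS with $D=I$ and $m=3s$. Its matrix $C$ has rank at most $2s$, and rank $s$ when $J=\{1,\dots,s\}$.

Since $\psi$ vanishes on both axes, $f(0,\pm1)=\pm e_1$ and $f(\pm e_i,0)=\pm e_{i+1}$ for $i<n$, where $(e_i)$ is the canonical basis. Hence $L_n=\mathbb R^n$, and (11) is STC.

In this system, bringing $y_j$ back to zero increases $y_n$, unless it is done quickly. Doing it quickly requires a large $y_{j-1}$, which must in turn be brought back to zero.

**Proposition 14.** For (11), there is $c>0$ such that $T^*(\delta e_n,0)\ge c\,\delta^{1/N_J}$ for all small $\delta>0$, where

$$N_J=(n-j_s)\prod_{k=1}^s(j_k-j_{k-1}+1).$$

In particular, the index of (11) is at least $N_J$.

**Proof.** Consider a trajectory from $\delta e_n$ to $0$ in a time $T\le1$. Put $M_i=\|y_i\|_\infty$ for $0\le i\le n-1$, and $M_n=TM_{n-1}$. The last equation of (11) gives

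$$\delta+\sum_{j\in J}\int_0^T\psi(y_{j-1},y_j)\,dt\le M_n. \tag{12}$$

Also $M_i\le TM_{i-1}$ for $1\le i\le n$, so all the $M_i$ are positive. Set

$$\varrho_i=M_{i-1}/M_i\ge1/T,\qquad a_i=M_i/M_n=\varrho_{i+1}\cdots\varrho_n.$$

The functions $y_1,\dots,y_{n-1}$ vanish at $0$ and at $T$, and we extend them by zero. Landau's inequality (Appendix B), applied to $y_{i+1}$, gives

$$\varrho_i\ge\varrho_{i+1}/4\qquad(1\le i\le n-2). \tag{13}$$

Let $j\in J$. Since $M_j\le M_{j-1}$, we have $\psi(y_{j-1},y_j)\ge(y_j\dot y_j)^-/M_{j-1}$. The function $y_j^2/2$ must fall from $M_j^2/2$ to $0$, so (12) yields $M_j^2\le2M_{j-1}M_n$. In other words,

$$\varrho_j\ge a_j/2\qquad(j\in J). \tag{14}$$

By (13) and (14), with $c'>0$ depending only on $n$,

$$a_{j_{k-1}}=a_{j_k}\prod_{i=j_{k-1}+1}^{j_k}\varrho_i\ge c'\,a_{j_k}^{\,j_k-j_{k-1}+1}.$$

Starting from $a_{j_s}\ge T^{-(n-j_s)}$, we obtain $a_0\ge c''T^{-N_J}$ for some $c''>0$. On the other hand, $a_0\le1/\delta$ by (12). Hence $T\ge(c''\delta)^{1/N_J}$. For small $\delta$, this bound also holds when $T>1$. ∎

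### 4.3 Proof of Theorem 9

*Item 1.* The upper bound is Theorem 8. For $J=\{1,\dots,n-2\}$, the rank of $C$ is $n-2$ and $N_J=2^{n-1}$.

*Item 2.* Consider an STC system, so that $L_r=\mathbb R^n$. If $C=0$, apply Lemma 11 with $b=0$ and $d=r$. Then $\sigma=0$, and by Gronwall's lemma $u$ steers $0$ to $\zeta+O(\tau)$. By Lemma 7, the index is at most $r\le n$. The choice $J=\emptyset$ gives $N_J=n$.

Let $C$ have rank one. If $r=1$, the index is $1$ by Theorem 8. If $r\ge2$, the interval $[0,r)$ consists of at most two plateaus, and $K_0$ has cost $1$. Apply (9) with $\lambda=r$ and $\eta=\theta\tau^{2r-2}$, for a small fixed $\theta$. By Lemma 7, the index is at most $2r-2\le2n-2$. Equality is reached for $J=\{1\}$ if $n\ge3$, and for $J=\emptyset$ if $n=2$.

*Item 3.* The nondecreasing sequence $\dim CL_j$ takes at most $q+1$ values. So $[0,r)$ splits into at most $q+1$ plateaus. Group them in consecutive pairs, leaving the last one alone if necessary. This produces $s\le p$ groups, whose lengths $\lambda_1,\dots,\lambda_s$ sum to $r\le n$.

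Start from $K_0$, which has cost $1$, and apply Proposition 12 to each group. Then $\mathbb R^n$ has cost

$$\prod_{i=1}^s4\lambda_i\le(4n/s)^s\le(4n/p)^p.$$

The last inequality holds because $t\mapsto(4n/t)^t$ increases on $(0,n]$ and $p\le n$. Lemma 7 gives the upper bound.

The lower bound is trivial if $p=n$. Otherwise, choose integers $d_1,\dots,d_p\ge\lceil n/p\rceil\ge2$ with sum $n+p-1$. This is possible since $p\lceil n/p\rceil\le n+p-1$. Put $j_k=j_{k-1}+d_k-1$ for $1\le k\le p-1$, so that $n-j_{p-1}=d_p\ge2$. The corresponding system (11) has $\operatorname{rank}C\le2(p-1)\le q$ and

$$N_J=d_1\cdots d_p\ge(n/p)^p.\qquad∎$$

## 5. CONCLUSION

Under Assumption 1, the minimal time to the origin is either bounded away from zero on an open half-space, or locally Hölder on its domain with exponent $2^{1-n}$. This exponent is optimal. For a fixed bound $q$ on the rank of $C$, the worst index has order $n^{\lfloor q/2\rfloor+1}$.

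Two questions are not settled here. The first is the exact value of $N(n,q)$ for $2\le q\le n-3$. The second is the growth of the worst index when the number $m$ of complementarity pairs is fixed instead of the rank. The results above place its degree in $n$ between $\lfloor m/3\rfloor+1$ and $\lfloor m/2\rfloor+1$.

## Appendix A. CONVEX CONES

The following facts are classical.

**Lemma 15.** Let $K=\operatorname{cone}\{\omega_1,\dots,\omega_M\}$ in a Euclidean space $V\ne\{0\}$.

1. Every $g\in K$ is a nonnegative combination of at most $\dim V$ generators, with coefficients $O(|g|)$.
2. If $K$ contains no line, some $\nu\ne0$ satisfies $\langle\nu,g\rangle\ge|g|$ on $K$.
3. If a sum of elements of $K$ lies in $K\cap(-K)$, then so does each term.
4. If $K=V$, there are $\varepsilon,c>0$ such that, whenever $|\omega'_\mu-\omega_\mu|\le\varepsilon$ for all $\mu$, every $g\in V$ is a combination of the $\omega'_\mu$ with coefficients in $[0,c|g|]$.

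**Proof.** (1) By Carathéodory's theorem, linearly independent generators suffice, and there are finitely many such families.

(2) The case $K=\{0\}$ is trivial. Otherwise, separate $0$ strictly from the compact convex hull of the unit vectors of $K$, and rescale.

(3) The opposite of one term equals the opposite of the sum plus the other terms.

(4) Put $2\varepsilon=\min_{|\nu|=1}\max_\mu\langle\nu,\omega_\mu\rangle>0$. The support function of the convex hull of the $\omega'_\mu$ is at least $\varepsilon$ on the unit sphere. This hull therefore contains the ball of radius $\varepsilon$. ∎

## Appendix B. LANDAU'S INEQUALITY

**Lemma 16.** Every $\varphi\in W^{2,\infty}(\mathbb R)$ satisfies $\|\varphi'\|_\infty^2\le4\|\varphi\|_\infty\|\varphi''\|_\infty$.

**Proof.** Taylor's formula gives $|\varphi'(t)|\le2\|\varphi\|_\infty/h+h\|\varphi''\|_\infty/2$ for all $h>0$. Minimize over $h$. ∎
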